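# Learning at equilibrium on average: restarted unrolling without smoothness or contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ReTune scheme of Davy, Briceño-Arias and Pustelnik estimates a hypergradient by running $T$ blocks of $K$ proximal steps and differentiating only the last block. Its error bound needs the block to be a contraction, with constant $\delta_K$, whose parameter derivative is Lipschitz near equilibrium. We show that, for forward-backward iterations, both requirements can be removed once the error is averaged over Gaussian measurement noise. First, for strongly convex least-squares data terms, the bias is $O(\delta_K+K\delta_K^T)$ at every parameter, for every convex regularizer and every nonexpansive denoiser. The constants involve no smoothness of either. Second, for an arbitrary forward operator, a vanishing Tikhonov term makes the scheme asymptotically unbiased for learning regularization levels and data weights. For losses in the measurement domain the bias is $O(\log K/K)$, without uniqueness or conditioning assumptions. Third, we prove that this order is exact, and that without averaging the error can decay arbitrarily slowly.

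## 1 Introduction

Variational methods in imaging often combine a nonsmooth prior with a non-injective forward operator. Their hyperparameters are commonly learned by differentiating a few iterations of a proximal algorithm, although the guarantees for this practice mostly concern smooth contractions.

**Bilevel formulation –** Given data $y\in\mathbb R^m$ and a parameter $\theta\in\mathbb R^d$, consider
$$
\widehat x_\theta(y)\in\operatorname*{Argmin}_{x\in\mathbb R^n}\ f_\theta(x,y)+r(x), \tag{1}
$$
where $f_\theta(\cdot,y)$ is smooth and convex, and $r\in\Gamma_0(\mathbb R^n)$ is proper, lower semicontinuous and convex. The outer loss $\mathcal L$ has a $\beta$-Lipschitz gradient. The hypergradient $g$ is the derivative of $\theta\mapsto\mathcal L(\widehat x_\theta(y))$.

ReTune [1] applies a block $\Phi_K$ of $K$ elementary steps $T$ times. Backpropagation through the last application gives an estimate $g^{\mathrm R}$. The main theorem of [1], Theorem 2 there, assumes that

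- **(A1)** $\Phi_K(\cdot,\theta)$ is a $\delta_K$-contraction with fixed point $\widehat x_\theta$;
- **(A2)** $\partial_\theta\Phi_K(\cdot,\theta)$ is locally Lipschitz at $\widehat x_\theta$.

For fixed $K$ and large $T$, it gives
$$
\|g-g^{\mathrm R}\|\le\frac{\delta_K}{1-\delta_K}\|\nabla\mathcal L(\widehat x_\theta)\|\,\|\partial_\theta\Phi_K(\widehat x_\theta,\theta)\|+O(\delta_K^T). \tag{2}
$$

**Inverse problems with noisy data –** Observations have the form $y=A\overline x+\epsilon$. We condition on the ground truth $\overline x$, so that $y\sim\mathcal N(\overline y,\Sigma)$, and assume $\Sigma\succeq\sigma^2\mathrm{Id}$ with $\sigma>0$. Training aims to decrease the risk
$$
R(\theta)=\mathbb E\,\mathcal L(\widehat x_\theta(y))
$$
using averages of $g^{\mathrm R}$ over samples. The systematic error of such a step is the bias $\mathbb E g^{\mathrm R}-\nabla R(\theta)$.

**Limitations of the existing bound –** Condition (A2) can fail at the kinks of a thresholding operator, and near a kink it holds only on a small ball. The number of restarts needed in (2) is then not uniform in the data. Condition (A1) generally fails for inpainting. Both restrictions are left as future work in [1].

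**State-of-the-art –** For smooth contractions, error bounds for full and truncated backpropagation are given in [2, 3, 4, 5]. For path differentiable contractions, Bolte, Pauwels and Vaiter [6] prove convergence of the derivatives, with a rate when the step has finitely many smooth semialgebraic pieces. Grazzi, Pontil and Salzo [7, Theorem 4.1] improve that rate for definable piecewise smooth steps. Their result is the closest to our Theorem 1. Its constant blows up as the equilibrium approaches a kink.

Khanduri et al. [8] perturb a linearly constrained, strongly convex inner problem by a random linear term to make the expected objective differentiable. Their gradient estimate assumes that the exact active set has been found. Without strong convexity, Solla and Royset [9] regularize the inner problem and recover its hypergradient under polyhedral structure and second-order conditions. Derivative-free methods [10] need only a Lipschitz solution map, but do not concern backpropagation. We know of no earlier rate for the bias of truncated backpropagation that is uniform over convex regularizers.

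Our tools have several precedents. Gaussian integration by parts is due to Stein [11]. It underlies SUGAR [12], whose Section 4.1 raises the question of the convergence of weak derivatives of proximal iterates. Exchanging a parameter derivative for a noise derivative is the principle of the sensitivity formulas of Fournié et al. [13]. Bellec and Shen [14] relate derivatives in the design and in the data for general convex penalties. Here we apply this exchange to the error of a truncated algorithm.

**Contributions and organization of the paper –** Section 2 introduces the iterations and the Gaussian identities. In Section 3, we show that the part of the error that requires (A2) is a derivative in $y$ of a small function, which can be integrated by parts. This gives Theorem 1, which removes (A2). Theorem 2 removes (A1) as well, for parameters that weight the data term. Section 4 proves that averaging is necessary and that the rate of Theorem 2 is exact.

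## 2 Basics of optimization and learning

### 2.1 From proximal steps to their Jacobians

We fix $\theta$ in an open parameter set and often omit it. A nearby parameter is denoted $\theta'$. The symbol $D$ is the Jacobian with respect to the data, which exists almost everywhere (a.e.) for Lipschitz maps. Gradients in $\theta$ are row vectors, matrix norms are spectral, and $\dagger$ is the pseudo-inverse.

**Forward-backward iterations –** We suppose that
$$
F(x,y,\theta):=\nabla_xf_\theta(x,y)=F_0(x,\theta)-B_\theta y
$$
is $C^1$, and that $\partial_\theta F$ is $\Lambda_0$-Lipschitz in $x$ for parameters near $\theta$. The stepsize $\tau>0$ may be a differentiable function of $\theta$. The elementary step $x_{k+1}=\varphi(x_k,y,\theta)$ is
$$
z_k=x_k-\tau F(x_k,y,\theta),\qquad x_{k+1}=P(z_k),\qquad P=\operatorname{prox}_{\tau r}. \tag{3}
$$
The initialization $x_0$ is a Lipschitz function of $y$.

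Theorem 1 also covers Plug-and-Play iterations. In that case $P$ is any fixed nonexpansive map, $\widehat x_\theta$ is the fixed point of (3), and the stepsize is absorbed in $F$, so that $\tau\equiv1$.

**Automatic differentiation –** With a matrix $Q_k$ standing for the Jacobian of $P$ at $z_k$, the Jacobians of a step are
$$
\begin{aligned}
\partial_x\varphi&=Q_k(\mathrm{Id}-\tau\partial_xF),\qquad \partial_y\varphi=\tau Q_kB,\\
\partial_\theta\varphi&=Q_k\big(-\tau\partial_\theta F+(x_{k+1}-x_k)\,\partial_\theta\log\tau\big).
\end{aligned} \tag{4}
$$
These are the classical derivatives when $P$ is differentiable at $z_k$. For the last one, note that $x'=\operatorname{prox}_{\tau'r}(z)$ satisfies $x'=P\big(z+(\tau/\tau'-1)(z-x')\big)$. Hence $\partial_\tau P(z_k)=Q_k(P(z_k)-z_k)/\tau$, and (4) follows.

At other points a convention is needed. We use (4) with any measurable matrices $Q_k(y)$ such that
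$$
\|Q_k\|\le1,\qquad Dx_{k+1}=Q_k\,Dz_k\quad\text{for a.e. }y. \tag{5}
$$
The classical Jacobian satisfies (5) where it exists. So does any measurable selection, of norm at most one, of a conservative Jacobian [15], which is the usual model of automatic differentiation. Indeed, such a selection obeys the chain rule a.e. along each coordinate line.

Condition (5) places no restriction on $P$. Nonexpansiveness gives $\|Dx_{k+1}v\|\le\|Dz_kv\|$ for all $v$, so $Q_k=Dx_{k+1}(Dz_k)^\dagger$ always satisfies it.

### 2.2 From data derivatives to expectations

Let $p$ be the density of $y$. For a Lipschitz field $h:\mathbb R^m\to\mathbb R^m$, set $\mathcal Sh=-\operatorname{div}(ph)/p$. If a scalar function $\psi$ is locally Lipschitz, and $\psi$ and $D\psi$ grow at most polynomially, integration by parts gives [11]
$$
\mathbb E[D\psi\,h]=\mathbb E[\psi\,\mathcal Sh]. \tag{6}
$$
The second-order Stein identity [16], after whitening the noise, reads
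$$
\mathbb E(\mathcal Sh)^2=\mathbb E[h^\top\Sigma^{-1}h]+\mathbb E\operatorname{tr}\big((Dh)^2\big)\le\sigma^{-2}\mathbb E\|h\|^2+m\operatorname{Lip}(h)^2. \tag{7}
$$
We write $\|\cdot\|_{L^2}$ for the root mean square under $p$.

## 3 Restarted unrolling with noisy data

### 3.1 Algorithmic scheme

**Assumption 1.** The map $x\mapsto x-\tau F(x,y,\theta)$ is $\omega$-Lipschitz, with $0<\omega<1$.

This holds for a strongly convex data term and a suitable stepsize, which is how (A1) is verified for forward-backward steps in [1]. Set $\delta_K=\omega^K$ and $\Delta=\|x_0-\widehat x\|$. The contraction property gives
$$
\|x_k-\widehat x\|\le\omega^k\Delta,\qquad \operatorname{Lip}(\widehat x)\le\frac{\tau\|B\|}{1-\omega}. \tag{8}
$$

Write $x^-=x_{K(T-1)}$ and $x^+=x_{KT}$. Let $X,Y,Z$ be the Jacobians of the last block in $x,y,\theta$, assembled from (4) by the chain rule. Let $\widehat X,\widehat Y,\widehat Z$ be the same matrices along the constant trajectory $x_k\equiv\widehat x$. By (5), we have $\|X\|,\|\widehat X\|\le\delta_K$ and, a.e.,
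$$
Dx^+=X\,Dx^-+Y,\qquad D\widehat x=\widehat X\,D\widehat x+\widehat Y. \tag{9}
$$
The ReTune gradient and the equilibrium gradient are
$$
g^{\mathrm R}=\nabla\mathcal L(x^+)^\top Z,\qquad g=\nabla\mathcal L(\widehat x)^\top(\mathrm{Id}-\widehat X)^{-1}\widehat Z.
$$

### 3.2 Error on the gradient step

The first lemma uses only (8) and (9). It shows that $\partial_\theta\Phi_K$ needs to be regular only modulo $\partial_y\Phi_K$.

**Lemma 1.** *Let $H(y)\in\mathbb R^{m\times d}$ be arbitrary, and set $G=Z-YH$ and $\widehat G=\widehat Z-\widehat YH$. Under Assumption 1, a.e.,*
$$
g^{\mathrm R}-g=D\big[\mathcal L(x^+)-\mathcal L(\widehat x)\big]H-\nabla\mathcal L(x^+)^\top X\,Dx^-H+\mathcal E, \tag{10}
$$
*where $\mathcal E=\nabla\mathcal L(x^+)^\top G-\nabla\mathcal L(\widehat x)^\top(\mathrm{Id}-\widehat X)^{-1}\widehat G$. If $\|G-\widehat G\|\le L_\theta\|x^--\widehat x\|$, then*
$$
\|\mathcal E\|\le\frac{\delta_K}{1-\delta_K}\|\nabla\mathcal L(\widehat x)\|\|\widehat G\|+\delta_K^{T-1}L_\theta\Delta\|\nabla\mathcal L(\widehat x)\|+\delta_K^T\beta\Delta\|G\|.
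$$

Taking $H=0$ recovers (2). The exponent in the $L_\theta$ term is printed as $T$ in [1]. It should be $T-1$, as in [4, Corollary 4], because (A2) is applied at $x^-$.

*Proof.* Substitute $Z=G+YH$ and $\widehat Z=\widehat G+\widehat YH$ in the two gradients. By (9), $Y=Dx^+-X\,Dx^-$ and $(\mathrm{Id}-\widehat X)^{-1}\widehat Y=D\widehat x$, which gives (10). The bound follows from (8) and
$$
\mathcal E=-\nabla\mathcal L(\widehat x)^\top\widehat X(\mathrm{Id}-\widehat X)^{-1}\widehat G+\nabla\mathcal L(\widehat x)^\top(G-\widehat G)+\big(\nabla\mathcal L(x^+)-\nabla\mathcal L(\widehat x)\big)^\top G.\qquad\square
$$

We now choose $H$ so that moving the data along $H$ has the same effect on the equilibrium as moving the parameter.

**Assumption 2.** For all $x,y$ and all $\theta'$ near $\theta$, the vector $F(x,y,\theta')-F(x,y,\theta)$ lies in the range of $B=B_\theta$.

This condition does not involve $P$, and it holds for every parametrization when $B$ is onto. Consider
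$$
f_\theta(x,y)=\tfrac12\|A_\theta x-y\|_{W_\theta}^2, \tag{11}
$$
where $A_\theta$ and $W_\theta\succ0$ are $C^1$, and $\|u\|_W^2=u^\top Wu$. Assumption 1 forces $A_\theta$ to be injective, so $B=A_\theta^\top W_\theta$ is onto. **For least-squares data terms, Assumption 1 therefore implies Assumption 2.** The inner problem of the wavelet denoising experiment in [1, Section 4.1] has this form.

From now on we set
$$
H(y)=-B^\dagger\partial_\theta F(\widehat x(y),y,\theta),\qquad \Lambda=\tau\Lambda_0+2\|\partial_\theta\log\tau\|.
$$
By (8), $\operatorname{Lip}(H)\le\|B^\dagger\|\big(\Lambda_0\tau\|B\|/(1-\omega)+\|\partial_\theta B\|\big)$, a bound independent of $P$.

**Lemma 2.** *Under Assumptions 1 and 2, for a.e. $y$,*
$$
\widehat G=0,\qquad \|G\|\le K\Lambda\omega^{KT-1}\Delta,\qquad \partial_\theta\widehat x=D\widehat x\,H.
$$
*Moreover, $R$ is differentiable at $\theta$ and $\nabla R(\theta)=\mathbb Eg$.*

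*Proof.* Assumption 2 gives $BH=-\partial_\theta F(\widehat x,y,\theta)$. By (4), at step $k$,
$$
\partial_\theta\varphi-\partial_y\varphi\,H=Q_k\Big(\tau\big[\partial_\theta F(\widehat x,y,\theta)-\partial_\theta F(x_k,y,\theta)\big]+(x_{k+1}-x_k)\,\partial_\theta\log\tau\Big).
$$
This vanishes along the constant trajectory, so $\widehat G=0$. In general its norm is at most $\Lambda\|x_k-\widehat x\|\le\Lambda\omega^k\Delta$. The matrix $G$ is the sum of these terms over the last block, with the $k$-th term multiplied on the left by $KT-1-k$ matrices of norm at most $\omega$. This proves the bound on $G$.

Next, $x'=\widehat x_{\theta'}(y)$ is the fixed point of $x\mapsto P(x-\tau F(x,y,\theta'))$. Here $P$ and $\tau$ may be frozen at $\theta$, since the fixed points of a forward-backward step do not depend on its stepsize. This map is $(\omega+\tau\Lambda_0\|\theta'-\theta\|)$-Lipschitz. Comparing fixed points gives, for $\theta'$ near $\theta$ and some $C$ independent of $y$,
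$$
\|x'-\widehat x_\theta(y)\|\le C(1+\|y\|)\|\theta'-\theta\|. \tag{12}
$$

Set $\xi=-B^\dagger[F(x',y,\theta')-F(x',y,\theta)]$. Assumption 2 yields $F(x',y+\xi,\theta)=F(x',y,\theta')$, and hence
$$
\widehat x_{\theta'}(y)=\widehat x_\theta(y+\xi).
$$
By (12) and the continuity of $\partial_\theta F$, we have $\xi=H(y)(\theta'-\theta)+o(\|\theta'-\theta\|)$. Thus $\partial_\theta\widehat x=D\widehat x\,H$ wherever $D\widehat x$ exists.

Since $\widehat G=0$, (9) gives $g=\nabla\mathcal L(\widehat x)^\top D\widehat x\,H$. So $g$ is a.e. the classical hypergradient. The last claim follows from (12) and dominated convergence. $\square$

### 3.3 Approximation error without smoothness

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $P$ be the proximity operator of any function in $\Gamma_0(\mathbb R^n)$, or any fixed nonexpansive map. Set*
$$
\Gamma=\|\nabla\mathcal L(\widehat x)\|+\beta\delta_K^T\Delta,\qquad S=\big(\sigma^{-2}\mathbb E\|H\|^2+m\operatorname{Lip}(H)^2\big)^{1/2}.
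$$
*Then, for all $K,T\ge1$,*
$$
\begin{aligned}
\|\mathbb Eg^{\mathrm R}-\nabla R(\theta)\|\le{}&\frac{\tau\delta_K}{1-\omega}\,\mathbb E\big[\Gamma\,\|\partial_\theta F(\widehat x,y,\theta)\|\big]\\
&+\delta_K^T\Big(\big(K\Lambda/\omega+S\big)\|\Gamma\Delta\|_{L^2}+\operatorname{Lip}(x_0)\,\mathbb E\big[\Gamma\|H\|\big]\Big).
\end{aligned} \tag{13}
$$

The first term corresponds to the first term of (2), with $\|\partial_\theta\Phi_K\|$ replaced by its a priori bound $\tau\|\partial_\theta F\|(1-\delta_K)/(1-\omega)$. The explicit factors $1/\sigma$ and $\sqrt m$ are multiplied by $\delta_K^T$, so logarithmically many restarts absorb them. The bound holds from the first restart, and it involves no curvature of $P$, number of pieces, or distance to a kink.

*Proof.* By Lemma 2, it suffices to bound the expectations of the three terms in (10).

For the first term, let $\psi=\mathcal L(x^+)-\mathcal L(\widehat x)$. On the segment $[\widehat x,x^+]$ we have $\|\nabla\mathcal L\|\le\Gamma$, so $|\psi|\le\delta_K^T\Gamma\Delta$. For a unit vector $v\in\mathbb R^d$, apply (6) and (7) to $h=Hv$:
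$$
|\mathbb E[D\psi\,Hv]|=|\mathbb E[\psi\,\mathcal S(Hv)]|\le\delta_K^T\,S\,\|\Gamma\Delta\|_{L^2}.
$$

For the second term, (5) gives $\|Dx_{k+1}H\|\le\omega\|Dx_kH\|+\tau\|BH\|$. Therefore
$$
\|\nabla\mathcal L(x^+)^\top X\,Dx^-H\|\le\Gamma\delta_K\Big(\frac{\tau\|BH\|}{1-\omega}+\delta_K^{T-1}\operatorname{Lip}(x_0)\|H\|\Big),
$$
where $\|BH\|=\|\partial_\theta F(\widehat x,y,\theta)\|$.

For the third term, Lemma 2 gives $\|\mathcal E\|\le(K\Lambda/\omega)\,\delta_K^T\Gamma\Delta$. Adding the three estimates proves (13). $\square$

For the mean-square error over a dataset, this yields a bound on the error of the training gradient itself.

**Corollary 1.** *Consider (11) under Assumption 1. Take $b$ independent samples $y^{(i)}\sim\mathcal N(\overline y^{(i)},\Sigma)$ with losses $\frac12\|\cdot-\overline x^{(i)}\|^2$, where all $\overline x^{(i)}$ and $\overline y^{(i)}$ lie in fixed balls. Then*
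$$
\Big(\mathbb E\Big\|\frac1b\sum_{i=1}^b(g_i^{\mathrm R}-g_i)\Big\|^2\Big)^{1/2}\le C\big(\delta_K+K\delta_K^T+b^{-1/2}\big).
$$
*The constant $C$ is independent of $K,T,b$, and depends on $r$ only through a bound on $\|P(0)\|$.*

*Proof.* We have $\|\widehat x(0)\|\le\|P(0)\|/(1-\omega)$. With (8), this bounds $\Gamma$, $\Delta$ and $\|H\|$ by $C(1+\|y\|)$. Theorem 1 then controls the mean of the average.

Both $\|YH\|$ and $\|D\widehat x\,H\|$ are at most $\tau\|B\|\|H\|/(1-\omega)$, and $K\omega^{KT-1}\le1/(1-\omega)$. Lemma 2 thus gives $\|g^{\mathrm R}\|+\|g\|\le C(1+\|y\|)^2$. By independence, the average has variance at most $C/b$. $\square$

### 3.4 Approximation error without contraction

We now allow any forward operator, and let the parameters weight the data term. Learning a regularization level $\lambda$ corresponds to $W=\lambda^{-1}\mathrm{Id}$.

**Assumption 3.** We have $f_\theta(x,y)=\frac12\|Ax-y\|^2_{W_\theta}$, where $W_\theta\succ0$ is $C^1$. The stepsize is constant and $\tau\|A^\top W_\theta A\|\le1$. At the given $\theta$, problem (1) has a solution for every $y$, and its minimum-norm solution satisfies $\|\widehat x_\theta(y)\|\le\varkappa(1+\|y\|^2)$.

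The last condition holds whenever $r\ge0$ and $r+\|A\cdot\|$ is coercive. Indeed, comparison with a fixed element of $\operatorname{dom}r$ gives $r(\widehat x)+\|A\widehat x\|=O(1+\|y\|^2)$, and a coercive convex function grows at least linearly. This includes every norm, as well as total variation when $A$ does not annihilate constant images.

The risk $R$ is now that of the minimum-norm solution. We run ReTune on the step
$$
x_{k+1}=\operatorname{prox}_{\tau r}\big((1-\tau\mu)x_k-\tau A^\top W_\theta(Ax_k-y)\big), \tag{14}
$$
where $\mu$ is not differentiated. For $\mu>0$, its equilibrium $\widehat x^\mu$ minimizes the energy in (1) plus $\frac\mu2\|x\|^2$. We set $\widehat x^0=\widehat x$.

**Theorem 2.** *Under Assumption 3, $R$ is differentiable at $\theta$. Let $K\ge9$, $T\ge1$ and $\mu=2\log K/(\tau K)$.*

*(i) For every loss with Lipschitz gradient,*
$$
\|\mathbb Eg^{\mathrm R}-\nabla R(\theta)\|\le C\Big(\frac1K+\|\widehat x^\mu-\widehat x\|_{L^2}^{1/2}\Big),
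$$
*and the right-hand side tends to $0$ as $K\to\infty$.*

*(ii) If $\mathcal L(x)=\ell(Ax)$, where $\ell$ has a Lipschitz gradient, then*
$$
\|\mathbb Eg^{\mathrm R}-\nabla R(\theta)\|\le C\,\frac{\log K}{K}.
$$

*The constant depends only on the law of $y$, the map $W$, $\tau$, $\varkappa$, and the Lipschitz constants and norms at $0$ of $x_0$ and of $\nabla\mathcal L$ (of $\nabla\ell$ in (ii)). It does not otherwise depend on $n$, $A$ or $r$.*

Part (ii) covers the prediction error $\frac12\|Ax-A\overline x\|^2$. The standard Tikhonov estimate, Lemma 3(c), only gives $\|A\widehat x^\mu-A\widehat x\|=O(\sqrt\mu)$ over this class of problems. Step 4 below shows that the gradients of the two risks differ by $O(\mu)$.

*Proof.* We use Lemmas 3 and 4 of the Appendix. For $\mu\ge0$ and a unit vector $v\in\mathbb R^d$, set
$$
u^\mu=A\widehat x^\mu,\qquad \psi^\mu=\mathcal L(\widehat x^\mu),\qquad R_\mu=\mathbb E\psi^\mu,\qquad h^\mu=W^{-1}(\partial_\theta W\,v)(y-u^\mu).
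$$
By Lemma 3, uniformly in $\mu$,
$$
\|\widehat x^\mu\|\le\varkappa(1+\|y\|^2),\qquad \operatorname{Lip}(h^\mu)\le C,\qquad\|h^\mu\|\le C(1+\|y\|). \tag{15}
$$

*Step 1: the regularized problem.* The step (14) satisfies Assumption 1 with $\omega=1-\tau\mu\ge1/2$, and Assumption 2 with $B=A^\top W$. Moreover $Hv=B^\dagger Bh^\mu$, and $B^\dagger B$ is an orthogonal projection. Hence (15) bounds $S$ and all the moments in (13) by $C$. Since $\Lambda\le C$ and $\delta_K\le K^{-2}$, Theorem 1 gives
$$
\|\mathbb Eg^{\mathrm R}-\nabla R_\mu(\theta)\|\le C/K. \tag{16}
$$

*Step 2: the gradient of the risk.* For $\mu\ge0$ and $\theta'$ near $\theta$, Lemma 4 shows that
$$
U(w)=w+(W_{\theta'}^{-1}W_\theta-\mathrm{Id})\big(w-u_\theta^\mu(w)\big)
$$
is a bi-Lipschitz bijection with $\widehat x^\mu_{\theta'}\circ U=\widehat x^\mu_\theta$. Changing variables,
$$
R_\mu(\theta')=\int\psi_\theta^\mu(w)\,p(U(w))\det DU(w)\,dw.
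$$
The integrand depends on $\theta'$ only through $W_{\theta'}^{-1}$. By Lemma 4, the values of $p$ and of its first two derivatives at $U(w)$ are bounded by $Ce^{-c\|w\|^2}$, with $c>0$. The remaining factors grow polynomially, so we may differentiate under the integral.

At $\theta'=\theta$, the map $U$ is the identity and its derivative in the direction $v$ is $-h^\mu$. The derivative of $p(U)\det DU$ is therefore $-\operatorname{div}(ph^\mu)$. Thus $R_\mu$ is differentiable at $\theta$, including for $\mu=0$, and
$$
\nabla R_\mu(\theta)\,v=\mathbb E[\psi^\mu\,\mathcal Sh^\mu]. \tag{17}
$$

*Step 3: proof of (i).* For $\mu>0$, (17) and (6) give
$$
\nabla(R_\mu-R_0)(\theta)\,v=\mathbb E[(\psi^\mu-\psi^0)\,\mathcal Sh^0]+\mathbb E[D\psi^\mu\,(h^\mu-h^0)].
$$
By Lemma 3(c),
$$
\|D\psi^\mu\|\le C(1+\|y\|^2)\mu^{-1/2},\qquad\|h^\mu-h^0\|\le C\big(\mu\|\widehat x^0\|\,\|\widehat x^\mu-\widehat x^0\|\big)^{1/2}.
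$$
The powers of $\mu$ cancel in the product. With (15), both $|\psi^\mu-\psi^0|$ and $|D\psi^\mu(h^\mu-h^0)|$ are at most $C(1+\|y\|^3)\|\widehat x^\mu-\widehat x^0\|^{1/2}$. The Cauchy–Schwarz inequality and (7) now yield
$$
\|\nabla(R_\mu-R_0)(\theta)\|\le C\|\widehat x^\mu-\widehat x^0\|_{L^2}^{1/2}.
$$
This tends to zero with $\mu$, by Lemma 3(a) and dominated convergence. Together with (16), it proves (i).

*Step 4: proof of (ii).* Fix $\theta'$ in the ball of Lemma 4. For $\nu>0$, let
$$
V(y,\nu)=\min_x\Big(f_{\theta'}(x,y)+r(x)+\tfrac\nu2\|x\|^2\Big),\qquad a_\nu=\tfrac12\|\widehat x^\nu_{\theta'}\|^2.
$$
The minimizer is unique and locally Lipschitz in $(y,\nu)$. By the envelope theorem, $V$ is differentiable, with locally Lipschitz derivatives $\nabla_yV=W_{\theta'}(y-u^\nu_{\theta'})$ and $\partial_\nu V=a_\nu$. Its mixed derivatives therefore agree a.e., which means
$$
\partial_\nu u^\nu_{\theta'}=-W_{\theta'}^{-1}\nabla_ya_\nu.
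$$
Setting $b_\nu=W_{\theta'}^{-1}\nabla\ell(u^\nu_{\theta'})$, we obtain $\partial_\nu\ell(u^\nu_{\theta'})=-Da_\nu\,b_\nu$.

By Lemmas 3 and 4, this derivative is bounded by $C(1+\|y\|^3)\nu^{-1/2}$, and $u^\nu_{\theta'}\to u^0_{\theta'}$ as $\nu\downarrow0$. Fubini's theorem and (6) give
$$
R_\mu(\theta')-R_0(\theta')=\int_0^\mu J_\nu(\theta')\,d\nu,\qquad J_\nu(\theta')=\int a_\nu\operatorname{div}(p\,b_\nu)\,dy. \tag{18}
$$

Now substitute $y=U(w)$, with $U$ taken at level $\nu$. Put $c_\nu=\nabla\ell\circ u^\nu_\theta$. This field does not depend on $\theta'$, and $\operatorname{Lip}(c_\nu)+\|c_\nu(0)\|\le C$. Since $b_\nu\circ U=W_{\theta'}^{-1}c_\nu$, the chain rule for bi-Lipschitz maps gives
$$
J_\nu(\theta')=\frac12\int\|\widehat x^\nu_\theta\|^2\Big[\nabla p(U)^\top W_{\theta'}^{-1}c_\nu+p(U)\operatorname{tr}\big(W_{\theta'}^{-1}Dc_\nu\,(DU)^{-1}\big)\Big]\det DU\,dw.
$$
Again $\theta'$ enters only through $W_{\theta'}^{-1}$. By (15) and Lemma 4, the $\theta'$-derivative of the integrand is bounded by $Ce^{-c\|w\|^2}$, uniformly in $\nu$. Hence $|J_\nu(\theta')-J_\nu(\theta)|\le C\|\theta'-\theta\|$, and (18) yields
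$$
|(R_\mu-R_0)(\theta')-(R_\mu-R_0)(\theta)|\le C\mu\|\theta'-\theta\|.
$$
Both risks are differentiable at $\theta$ by Step 2. Therefore $\|\nabla(R_\mu-R_0)(\theta)\|\le C\mu$, and (16) concludes the proof. $\square$

## 4 Examples and lower bounds

In this section $m=d=1$ and $y\sim\mathcal N(0,1)$.

### 4.1 Denoising: averaging is necessary

**Model –** Take $f_\theta=\frac12(x-y-\theta)^2$ at $\theta=0$, with $\tau=1/2$, $\mathcal L(x)=x$ and $x_0=y/3+1$. For every $r$ with $P(0)=0$, Theorem 1 gives $|\mathbb E(g^{\mathrm R}-g)|\le C2^{-K}$, with an absolute constant. The absolute value cannot be moved inside the expectation.

**Proposition 1.** *For every positive sequence $\alpha_K\to0$, there is an $r\in\Gamma_0(\mathbb R)$ with $P(0)=0$ such that, with $T=K$, we have $\mathbb E|g^{\mathrm R}-g|\ge\alpha_K$ for infinitely many $K$.*

*Proof.* Choose increasing integers $K_j$, $j\ge0$, with $\alpha_{K_j}\le p(6j+5)$. Set $N_j=K_j^2$ and $\varepsilon_j=4^{1-N_j}$. Let $\chi$ be the $1$-periodic function equal to $t/2$ on $[-\frac14,\frac14]$ and to $\frac14-t/2$ on $[\frac14,\frac34]$, so that $|\chi|\le1/8$. Define $P(z)=z/2$ for $z\le0$, and
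$$
P(z)=z/2+\varepsilon_j\chi(z/\varepsilon_j)\qquad\text{for }z\in[4j,4j+4].
$$
This function is continuous with slopes in $[0,1]$. Every nondecreasing nonexpansive function on $\mathbb R$ is a proximity operator [17], so this defines $r$.

Suppose that $t=2y/3\in[4j+1,4j+3]$. We have $z_0=t+\frac12$ and $z_{k+1}=(P(z_k)+y)/2$. Since $\frac1{48}+\frac1{16}=\frac1{12}$, induction shows that $z_k\in[4j,4j+4]$ and
$$
\big|z_k-t-\tfrac12\,4^{-k}\big|\le\varepsilon_j/12.
$$
Thus the limit $\widehat z$ is within $\varepsilon_j/12$ of $t$, and $z_{N_j-1}$ is within $\varepsilon_j/12$ of $t+\varepsilon_j/2$.

If $\operatorname{dist}(t/\varepsilon_j,\mathbb Z)<1/6$, it follows that $P'(\widehat z)=1$ and $P'(z_{N_j-1})=0$. Since $Dz_k\ge1/2$, condition (5) selects these derivatives a.e. For $K=T=K_j$, we then have $g=1$ and $g^{\mathrm R}=0$. These values of $y$ form a subset of $[6j+\frac32,6j+\frac92]$ of length $1$, whose probability is at least $p(6j+5)$. $\square$

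### 4.2 Ill-conditioned restoration: the rate is exact

**Model –** For $s\in(0,1]$, take $A=s$ and $W_\theta=\theta$ at $\theta=1$, with $\tau=1$, $x_0=0$ and $\ell(u)=u$. Let $r(x)=sx$ on $[-1,1]$ and $r=+\infty$ elsewhere. Assumption 3 holds with $\varkappa=1$, so Theorem 2(ii) applies with one constant for all $s$.

**Proposition 2.** *There are $c>0$ and $K_0$ with the following property. For all $K\ge K_0$, $T\ge2$ and $\mu\in[0,1/2]$, some $s\in(0,1]$ gives*
$$
|\mathbb Eg^{\mathrm R}-R'(1)|\ge c\,\frac{\log K}{K}.
$$
*For $\mu=0$, some $s$ gives an error of at least $cK^{-1/2}$.*

Thus no tuning of $\mu$ improves the worst-case order of the restarted scheme, and that order cannot be reached without the Tikhonov term.

*Proof.* Let $\Pi$ be the projection onto $[-1,1]$. Then $\widehat x_\theta=\Pi((y-1/\theta)/s)$, so
$$
R'(1)=\mathbb P(|y-1|<s)\ge2s\,p(2)\ge s/10. \tag{19}
$$
Set $q=1-s^2-\mu$ and $N=KT$. The step is $x_{k+1}=\Pi(qx_k+s(y-1))$, with $\partial_x\varphi=qQ_k$ and $\partial_\theta\varphi=sQ_k(y-sx_k)$.

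*Case $\mu\ge\log K/(4K)$.* Take $s=\mu/40$. Summing the geometric series gives $|g^{\mathrm R}|\le s^2(|y|+1)/\mu$, so $|\mathbb Eg^{\mathrm R}|\le s/20$. By (19), the error is at least $\mu/800$.

*Case $\mu<\log K/(4K)$.* Take $s=K^{-1/2}$, and set $\gamma_k=(1-q^k)/(1-q)$. For large $K$, we have $q>0$ and $c_1K^{-1/4}\le q^K\le e^{-1}$, with an absolute constant $c_1>0$.

By induction, $x_k=\Pi(\gamma_ks(y-1))$, and $Q_k$ is a.e. the indicator of $\gamma_{k+1}s|y-1|<1$. With $\rho=1/(s\gamma_N)$, this gives
$$
g^{\mathrm R}=s^2\,\mathbf 1_{\{|y-1|<\rho\}}\sum_{k=N-K}^{N-1}q^{N-1-k}(y-sx_k).
$$
Let $\eta=\log K/\sqrt K$. Since $\gamma_N\ge\gamma_K\ge(1-e^{-1})/(1-q)$, we have $\rho=O(\eta)$. On $\{|y-1|<\rho\}$, both $y-sx_k$ and $p(y)/p(1)$ equal $1+O(\eta)$. Therefore
$$
\mathbb Eg^{\mathrm R}=2s\,p(1)\frac{\gamma_K}{\gamma_N}\big(1+O(\eta)\big),\qquad R'(1)=2s\,p(1)\big(1+O(\eta)\big),
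$$
with absolute implied constants.

As $T\ge2$, we have $\gamma_K/\gamma_N\le1/(1+q^K)\le1-q^K/2$. The error is thus at least $2s\,p(1)\big(q^K/2-O(\eta)\big)$, which exceeds $cK^{-3/4}$ for large $K$. For $\mu=0$, we have $q^K\ge1/4$, and the same estimate gives $cK^{-1/2}$. $\square$

**No uniform rate for general losses –** In the same family, take $\mathcal L(x)=x$. Then $R'(1)\ge1/10$, while $|\mathbb Eg^{\mathrm R}|\le2Ks$. Letting $s\to0$ shows that Theorem 2(i) must contain a problem-dependent term.

### 4.3 Inpainting: the pointwise gradient can be biased

Let $x=(u,v)$, $Ax=u$, $W_\theta=\theta$ and $\mathcal L(x)=v$. Consider the convex function
$$
r(u,v)=u+\frac{u_+^2}{2v}+\frac{u_-^2}{2(1-v)}\qquad(0\le v\le1),
$$
equal to $+\infty$ elsewhere, with the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$. Minimizing in $v$ and then in $u$ gives
$$
\widehat u=\frac{\theta y-1}{\theta+1},\qquad\widehat v=\mathbf 1_{\{\theta y>1\}}.
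$$
At $\theta=1$, the exact hypergradient is zero for a.e. $y$, yet $R'(1)=p(1)>0$. Exact differentiation of each equilibrium therefore misses the gradient of the risk. By Theorem 2(i), the mean ReTune gradient for (14) converges to $p(1)$.

## 5 Conclusion

For forward-backward iterations with a strongly convex least-squares term, the ReTune error bound holds on average without any smoothness of the regularizer. When the parameters weight the data term, strong convexity can be dropped as well. The exact worst-case order of the bias is then $\log K/K$ for losses in the measurement domain.

**Future work.** Theorem 2 controls the bias, but gives no variance bound uniform in $K$. Theorem 1 does not cover weights inside a nonsmooth denoiser. Without contraction, some restriction on the parameters is unavoidable. For $A_\theta=(1,\theta)$, $r=\|\cdot\|_1$ and $\mathcal L(x)=x_2^2$, the solution switches coordinates at $\theta=1$, and the risk is discontinuous there.

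## 6 Appendix

The first lemma collects standard facts on Tikhonov regularization.

**Lemma 3.** *Let $f=\frac12\|Ax-y\|_W^2$ with $W\succ0$, and suppose that (1) has a solution for every $y$.*

*(a) We have $\|\widehat x^\mu\|\le\|\widehat x^0\|$, and $\widehat x^\mu\to\widehat x^0$ pointwise as $\mu\downarrow0$.*

*(b) For $\mu\ge0$, all minimizers have the same image $u^\mu(y)$ under $A$. The map $u^\mu$ is $1$-Lipschitz for $\|\cdot\|_W$.*

*(c) On $\mu>0$, the map $(y,\mu)\mapsto\widehat x^\mu(y)$ is locally Lipschitz, and*
$$
\|\widehat x^\mu(y)-\widehat x^\mu(y')\|\le\frac{\|y-y'\|_W}{2\sqrt\mu},\qquad\|u^\mu-u^0\|_W^2\le\mu\|\widehat x^0\|\,\|\widehat x^\mu-\widehat x^0\|.
$$

*Proof.* With $E=f+r$, optimality gives
$$
0\le E(\widehat x^\mu)-E(\widehat x^0)\le\tfrac\mu2\big(\|\widehat x^0\|^2-\|\widehat x^\mu\|^2\big).
$$
This proves the norm bound. It also shows that every cluster point is a minimizer of norm at most $\|\widehat x^0\|$, hence equals $\widehat x^0$. This proves (a).

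A point $x$ is a minimizer for $(y,\mu)$ if and only if
$$
A^\top W(y-Ax)-\mu x\in\partial r(x). \tag{20}
$$
If $x'$ is a minimizer for $(y',\mu')$, monotonicity of $\partial r$ yields
$$
\|A(x-x')\|_W^2+\langle\mu x-\mu'x',x-x'\rangle\le\langle A(x-x'),y-y'\rangle_W.
$$
Taking $\mu=\mu'$ gives (b), and also the first inequality of (c), since $ab-a^2\le b^2/4$. Taking $y=y'$ and $\mu'=0$ gives the second inequality, by (a). In general we obtain
$$
\mu\|x-x'\|\le\|A^\top W\|\|y-y'\|+|\mu-\mu'|\|x'\|,
$$
which proves local Lipschitz continuity. $\square$

**Lemma 4.** *Under Assumption 3, there is a ball around $\theta$, depending only on the map $W$, on which the following holds for all $\mu\ge0$. The map*
$$
U(w)=w+(W_{\theta'}^{-1}W_\theta-\mathrm{Id})\big(w-u^\mu_\theta(w)\big)
$$
*is a bi-Lipschitz bijection of $\mathbb R^m$ with $\det DU>0$ a.e., and $\widehat x^\mu_{\theta'}\circ U=\widehat x^\mu_\theta$. Uniformly in $\mu$ and $\theta'$,*
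$$
\|U(w)\|\ge\tfrac12\|w\|-C,\qquad\|\partial_{\theta'}U(w)\|\le C(1+\|w\|),\qquad\|DU\|+\|(DU)^{-1}\|+\|\partial_{\theta'}DU\|\le C.
$$
*In particular, minimizers exist at $\theta'$, and $\|\widehat x^\mu_{\theta'}(y)\|\le C(1+\|y\|^2)$.*

*Proof.* By Lemma 3, the Lipschitz constant of $w\mapsto w-u^\mu_\theta(w)$ is bounded in terms of $W_\theta$ alone. Its value at $0$ has norm at most $\|A\|\varkappa$, and the stepsize condition bounds $\|A\|$.

Choose the ball so that $\operatorname{Lip}(U-\mathrm{Id})\le1/2$. Then $U$ is a bi-Lipschitz bijection by the contraction principle, and $\det DU>0$. The displayed bounds follow from the formula for $U$.

Let $u=u^\mu_\theta(w)$. By construction, $W_{\theta'}(U(w)-u)=W_\theta(w-u)$. On the affine set $\{x:Ax=u\}$, condition (20) is therefore the same for $(\theta,w)$ as for $(\theta',U(w))$. In particular, $\widehat x^\mu_\theta(w)$ solves both problems. By Lemma 3(b), all solutions of both problems lie in this affine set. The two solution sets thus coincide, and so do their minimum-norm elements. $\square$
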